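# Limits of Stackelberg Action Selection: A Tight $\sqrt\kappa$ Barrier for Preference Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for bandits with preference feedback pair a first action with its most threatening opponent, as judged by a confidence bound. MaxMinLCB (Pásztor, Kassraie and Krause, 2024) does so through a Stackelberg game. Its regret is $O(\kappa^2\gamma_T\sqrt T)$, where $\gamma_T$ is the information gain and $\kappa$ is exponential in the utility range. We determine how much of the dependence on $\kappa$ better confidence bounds can remove. We construct a problem of dimension $O(\log^3\kappa)$ on which the game has linear regret for $\Omega(\sqrt\kappa)$ rounds. This holds for *every* valid confidence bound that is no looser than the one available without data. A different acquisition rule solves the same problem with only polylogarithmic dependence on $\kappa$. We then match the lower bound for all kernels: with likelihood-based confidence sets, the game pays $\sqrt\kappa$ in an additive term only. The factor $\kappa^2$ can therefore be lowered to $\kappa^{1/4}$ and no further. We also prove the conjecture of Pásztor et al. that the game need not be restricted to plausible maximizers.

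## 1 Introduction

A learner who can only ask which of two actions is better gains almost nothing from a lopsided pair. Under the Bradley–Terry model, a utility gap of $S$ produces an upset about once in $e^S$ comparisons. Regret bounds record this through a constant $\kappa\approx e^S$, which can exceed any realistic horizon.

Pásztor et al. (2024) study this problem for utilities in a reproducing kernel Hilbert space (RKHS). Their algorithm, MaxMinLCB, has two separable parts. One is a lower confidence bound (LCB) on the probability that an action beats another. The other is a game in which a Leader maximizes this bound and a Follower minimizes it. With the constants written out, their Theorem 6 gives regret $O(\kappa^2\gamma_T\sqrt T)$.

It is natural to blame $\kappa$ on the confidence bound, and to expect that a tight enough bound would make the game efficient. We show that this is only partly right. A single outlying action can be the Follower's best response to everything else. Validity itself keeps it in that role, because no honest bound can dismiss a utility that explains the data almost perfectly. The learner then makes only lopsided comparisons, although informative ones are available.

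**Contributions.**

- We show that, for any kernel, one outlier traps every best-response Follower and every greedy Leader. This gives regret $\Omega(\min\{T,\sqrt\kappa\})$ on a problem that other algorithms solve with polylogarithmic dependence on $\kappa$.
- We give confidence sets with which the Stackelberg game has a $\kappa$-free leading term and a $\sqrt\kappa$ additive term, for every kernel. The exponent of $\kappa$ is thus exact.
- We prove the conjecture stated at the end of Section 5.2 of Pásztor et al. (2024).

## 2 Related Work

For kernelized preference bandits, Xu et al. (2024) combine likelihood-ratio sets with an optimistic second action and obtain a $T^{3/4}$ rate. Kayal et al. (2025) use phased elimination to obtain $\tilde O(\sqrt{\gamma_TT})$ on finite domains, for sufficiently large $T$.

Following the logistic bandit literature (Abeille et al., 2021; Faury et al., 2022), recent work moves $\kappa$ to a lower-order term (Di et al., 2025). For linear utilities in dimension $d$, Ben Yahmed et al. (2026) obtain $\tilde O(d\sqrt T+\kappa_fd^3)$, where $\kappa_f\le\kappa$ is computed from the true utility. Zhang et al. (2026) use a greedy first action and obtain an additive term quadratic in $\kappa$. Chen et al. (2025) study the reward scale in KL-regularized policy optimization. These upper bounds leave open which dependence on $\kappa$ an acquisition rule forces.

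Hiding a good action in the flat part of a sigmoid is a known source of hardness in logistic bandits (Dong et al., 2019; Jun et al., 2021; Bakhtiari et al., 2026), and we use it too. It does not by itself give a dueling lower bound, since the learner may compare two poor actions. Indeed, comparisons can save exponentially many queries (Kane et al., 2017). Our new step is to show that the Stackelberg rule cannot use this freedom, whichever confidence bound it is given. Other failures of optimism appear in Lattimore and Szepesvári (2017) and Rajaraman et al. (2024).

When the LCB comes from a set of utilities, the game coincides with the current solution strategy for preference elicitation (Boutilier et al., 2006).

## 3 Problem Setting

Let $\mathcal X$ be a compact Euclidean domain and $k$ a continuous kernel with $k(x,x)\le1$. The unknown utility $f$ lies in $\mathcal B=\{g\in\mathcal H_k:\|g\|_k\le B\}$. In round $t$ the learner picks $(x_t,x_t')$ and sees $y_t\sim\mathrm{Bernoulli}(s(f(x_t)-f(x'_t)))$, where $s(a)=1/(1+e^{-a})$. With $\psi=s-\frac12$ and $\Delta(x)=\max f-f(x)$, the dueling regret is
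$$R(T)=\sum_{t=1}^Tr_t,\qquad r_t=\tfrac12\big[\psi(\Delta(x_t))+\psi(\Delta(x'_t))\big].$$
A round in which either action has $\Delta\ge1$ costs at least $\psi(1)/2>1/9$.

Write $\phi(x)=k(x,\cdot)$, $\varrho(x,x')=\|\phi(x)-\phi(x')\|_k$ and $D=\max\varrho$. The largest utility gap permitted by $\mathcal B$ is $S=BD$, which we assume is at least $1$. Define
$$\kappa=1/\dot s(S)\in[e^S,4e^S],\qquad \kappa_f=1/\dot s(\max f-\min f)\le\kappa .$$
This $\kappa$ is the constant that the analysis of Pásztor et al. requires.

Let $z_t=\phi(x_t)-\phi(x'_t)$ and $g(z_t)=g(x_t)-g(x_t')$. For a parameter $\lambda>0$, the information gain $\gamma_T$ is the maximum of $\frac12\log\det(I+\lambda^{-1}K)$ over the Gram matrices $K$ of $T$ such differences.

**Confidence bounds.** The history $H_t$ lists the comparisons of distinct actions made before round $t$, with their outcomes. Self-comparisons are fair coins under every utility and are not recorded. A lower confidence bound $\mathrm{LCB}_t(x,x')$ is any deterministic function of $t$, $H_t$, $x$ and $x'$. We call it *admissible* if it has two properties.

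- *Validity.* Fix any $t$, any $g\in\mathcal B$, any $x,x'$, and any list of fewer than $t$ pairs of distinct actions. If the outcomes on this list are drawn under $g$, then $\mathrm{LCB}_t(x,x')\le s(g(x)-g(x'))$ with probability at least $1/2$.
- *Clipping.* Always $\mathrm{LCB}_t(x,x')\ge s(-B\varrho(x,x'))$, the bound available without data.

Validity here is much weaker than anytime uniform validity. Clipping a valid bound keeps it valid and can only tighten it. It is automatic for bounds obtained by minimizing over a nonempty subset of $\mathcal B$. Some such condition is needed, since otherwise any desired opponent can be made the best response by assigning it a negative LCB.

**Acquisition rules.** The plausible maximizers are $\mathcal M_t=\{x:\mathrm{LCB}_t(x',x)\le\frac12\text{ for all }x'\}$. The *Stackelberg rule* plays
$$x_t\in\arg\max_{x}\min_{x'}\mathrm{LCB}_t(x,x'),\qquad x_t'\in\arg\min_{x'}\mathrm{LCB}_t(x_t,x').\tag{1}$$
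In the *restricted* game both players range over $\mathcal M_t$, and in the *unrestricted* game over $\mathcal X$. We call $x'_t$ a best response to $x_t$.

## 4 The Stackelberg Game with Its Original Confidence Bounds

We begin with MaxMinLCB itself. It plays the restricted game with
$$\mathrm{LCB}_t(x,x')=s\big(\hat f_t(x)-\hat f_t(x')\big)-\omega_t(x,x'),\tag{2}$$
$$\omega_t(x,x')=\Big(\sqrt\lambda B+\kappa\sqrt{\tfrac12(\gamma_t+\log\tfrac1\delta)}\Big)\,\|\phi(x)-\phi(x')\|_{V_t^{-1}}.$$
Here $\hat f_t\in\mathcal B$ is a projected logistic estimator and $V_t=\lambda I+\sum_{\tau<t}z_\tau z_\tau^\top$. Our $\lambda$ is called $\lambda\kappa$ in their paper.

Pásztor et al. derive their regret bound by summing the inequality $r_t\le(2+\kappa/2)\,\omega_t(x_t,x_t')$. They conjecture that the restriction to $\mathcal M_t$ can be dropped. It can.

**Proposition 1 (No Restriction Is Needed).** *Suppose the bound (2) is at most $s(f(x)-f(x'))$ for all $x,x'$. Then the unrestricted game satisfies $r_t\le(2+\kappa/4)\,\omega_t(x_t,x_t')$. In particular, it inherits the regret guarantee of MaxMinLCB.*

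The bound (2) is not clipped, and its width is costly even on the simplest problem.

**Proposition 2.** *Let $\mathcal X$ consist of two actions with $\varrho=1$ and utility gap $1$. For every $\lambda>0$ and $\delta\le\frac12$, MaxMinLCB has $R(T)\ge\frac19\min\{T,\lfloor\kappa^2\rfloor\}$.*

Both proofs are in Appendix A. Proposition 2 reflects only a loose confidence bound, so we next ask what the game can achieve with the best one.

## 5 Main Results: The Exact Price of the Stackelberg Rule

### 5.1 Lower Bounds for All Admissible Confidence Bounds

Our lower bounds apply to two families of possibly randomized algorithms.

- **(F)** The first action is arbitrary. The second is a best response, over $\mathcal X$ or over $\mathcal M_t$, for an admissible LCB.
- **(G)** The first action maximizes the ridge-penalized or the $\mathcal B$-constrained maximum likelihood estimate. The second is arbitrary.

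Family (F) contains the Stackelberg rule with any tie-breaking. Up to the order of the pair, it also contains the rules of RUCB (Zoghi et al., 2014), Doubler and MultiSBM (Ailon et al., 2014), in the forms benchmarked by Pásztor et al., and that of POP-BO (Xu et al., 2024). Family (G) contains their logistic variant of IDS (Kirschner and Krause, 2021), and the rule of Zhang et al. (2026) over the class $\mathcal B$.

Call $o\in\mathcal X$ an *outlier* if $\varrho(u,u')<\varrho(u,o)$ for all $u,u'\ne o$. In family (G) all actions tie while the history is empty, and we take this initial tie to be broken in favor of $o$.

**Theorem 3 (The Outlier Trap).** *Let $o$ be an outlier and $\varrho_0=\inf_{u\ne o}\varrho(u,o)$. Let $n\le\frac12e^{B\varrho_0/2}$ be a positive integer. Every algorithm in (F) or (G) has the following properties.*

1. *In each round $t\le n$, if $o$ has not yet lost to another action, then the chosen pair contains $o$.*
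2. *Suppose a random $f\in\mathcal B$ always has $\Delta(o)\ge1$, and $\mathbb E\,s(f(u)-f(o))\le\frac1{2n}$ for each $u\ne o$. Then for some fixed $f\in\mathcal B$,*
$$\mathbb P\big(\forall T:\ R(T)\ge\tfrac19\min\{T,n\}\big)\ge\tfrac12.\tag{3}$$

**Proof Sketch.** For each $u\neq o$, consider the utility in $\mathcal B$ that favors $o$ over $u$ as much as possible. It favors $o$ heavily over every other action too, so it explains a history in which $o$ always wins. A valid bound must respect it. Hence $\mathrm{LCB}_t(u,o)$ stays at its data-free value, which is below $\mathrm{LCB}_t(u,u')$ for every $u'\ne o$.

We apply the theorem to additive utilities over categorical attributes, with one extra action.

**Theorem 4 (The $\sqrt\kappa$ Barrier).** *For every $S\ge2$ there is a finite domain $\mathcal X_S$ in dimension $d=\lceil S\rceil^3+1$, with the linear kernel, $D=1$ and $B=S$, such that the following holds. For every algorithm in (F) or (G), some $f\in\mathcal B$ satisfies (3) with $n=\lfloor\sqrt\kappa/30\rfloor$.*

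On this domain $\gamma_T\le\frac d2\log(1+T/\lambda)$, so the information gain does not account for the delay. The trap also operates for standard nonlinear kernels in a fixed dimension.

**Corollary 5.** *Let $k(x,x')=\varphi(\|x-x'\|)$ be a kernel on $\mathbb R^d$, where $\varphi$ decreases continuously and strictly from $1$ to $0$, as for the RBF and Matérn kernels. There is $c>0$, depending only on $\varphi$ and $d$, with the following property. For each $B\ge4$ and each sufficiently distant point $o$, the conclusion of Theorem 4 holds on $[0,1]^d\cup\{o\}$ with $n=\lfloor cB^{d/2}\rfloor$.*

The proofs are in Appendix B.

### 5.2 A Matching Upper Bound

Let $L_t(g)=\sum_{\tau<t}\big[\log(1+e^{g(z_\tau)})-y_\tau g(z_\tau)\big]$ be the negative log-likelihood. For $\delta\in(0,\frac12]$, set $\beta_t=\lambda B^2+2\gamma_t+2\log(1/\delta)$ and
$$\mathcal C_t=\Big\{g\in\mathcal B:L_t(g)\le\min_{\mathcal B}L_t+\beta_t\Big\},\qquad \mathrm{LCB}_t(x,x')=\min_{g\in\mathcal C_t}s\big(g(x)-g(x')\big).\tag{4}$$
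The set $\mathcal C_t$ is nonempty, convex and weakly compact. We measure its size by the Hellinger distance
$$h^2(a,b)=\tfrac12\big(\sqrt{s(a)}-\sqrt{s(b)}\big)^2+\tfrac12\big(\sqrt{s(-a)}-\sqrt{s(-b)}\big)^2 .$$

**Proposition 6 (Likelihood-based Confidence Sets).** *For any algorithm, with probability at least $1-\delta$, for all $t$ we have $f\in\mathcal C_t$ and*
$$\sum_{\tau<t}h^2\big(f(z_\tau),g(z_\tau)\big)\le2\beta_t\qquad\text{for all }g\in\mathcal C_t.\tag{5}$$
*In particular, the bound (4) is admissible.*

The proof combines the exponential inequality of Zhang (2006) with the Gaussian comparison of Kakade and Ng (2004). Lee et al. (2024) give related sets in finite dimension.

**Theorem 7.** *Play the Stackelberg rule, restricted or not, with the bound (4). There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all $T$,*
$$R(T)\le40\sqrt{T\beta_T\gamma_T}+CS^2\beta_T(1+\gamma_T)\min\{\kappa_f,\sqrt\kappa\}.$$
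*The same holds for any first action in $\mathcal M_t$ followed by a best response, and with $D$ replaced by any upper bound on it.*

**Proof Sketch.** Rounds whose true gap is below about $S/2$ have sigmoid slope at least of order $\kappa^{-1/2}$. Elliptical potentials handle them, as in Faury et al. (2022). The remaining rounds may have slope $1/\kappa$, so we count them without estimating their gaps. In each such round, some plausible utility regards the pair as tied. Yet it must assign a gap above $S/2+1$ to all but $O(\beta_T\sqrt\kappa)$ of the earlier such pairs. In a Hilbert space, a sequence with this pattern and no exceptions has length $O(S^2)$, in any dimension (Lemma 13). A coloring argument removes the exceptions.

Theorems 4 and 7 together identify the best exponents.

**Corollary 8.** *Take $\lambda=1$, and let $P$ denote a polynomial in $\gamma_T$, $B$ and $\log T$. Consider guarantees for the Stackelberg rule with admissible bounds that hold with probability $3/4$ on all problems.*

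- *The smallest achievable $\alpha$ in $R(T)\le P\cdot\kappa^\alpha\sqrt T$ is $1/4$.*
- *The smallest achievable $\alpha$ in $R(T)\le P\cdot(\sqrt T+\kappa^\alpha)$ is $1/2$.*

**Comparison to Prior Work.** Since $R(T)\le T$ and $\min\{T,X\}\le\sqrt{TX}$, Theorem 7 replaces the factor $\kappa^2$ of Pásztor et al. by $\kappa^{1/4}\log\kappa$, without changing their game. For linear kernels and $\lambda=B^{-2}$, it reads
$$\tilde O\big(d\sqrt T+S^2d^2\min\{\kappa_f,\sqrt\kappa\}\big).$$
The proof also bounds the utility regret studied by Ben Yahmed et al. (2026) and Zhang et al. (2026), with one more factor $S$ in the second term. Their additive terms scale as $\kappa_f$ and $\kappa^2$, respectively.

### 5.3 Escaping the Barrier

The barrier comes from the acquisition rule. An algorithm that begins by comparing neighboring actions avoids it on the same problem.

**Proposition 9.** *On $\mathcal X_S$, for each $\delta\in(0,\frac12]$, there is an algorithm such that for every $f\in\mathcal B$, with probability at least $1-\delta$, for all $T$,*
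$$R(T)=O\big(S^3\ell\sqrt T+S^8\ell^2\big),\qquad \ell=\log(ST/\delta).$$

For fixed $\delta$, its average regret drops below $1/10$ after $\mathrm{polylog}(\kappa)$ rounds. Every algorithm in (F) or (G) needs $\Omega(\sqrt\kappa)$ rounds for this. The proofs for Sections 5.2 and 5.3 are in Appendix C.

## 6 Conclusion

Better confidence bounds shorten the linear-regret phase of the Stackelberg game from $\kappa^2$ rounds to $\sqrt\kappa$, and no admissible bound improves this exponent. Further progress requires comparing actions of which neither is the greedy choice or the other's best response. Our bounds match in the exponent of $\kappa$. We have not matched the accompanying powers of $\gamma_T$ and $\log\kappa$. The lower bound also does not cover symmetric rules such as MaxInP, which maximizes uncertainty over pairs.

## A Proofs for the Original Confidence Bounds

**Proof of Proposition 1.** We drop the index $t$. The width $\omega$ is symmetric and satisfies the triangle inequality. The Leader $x$ minimizes
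$$F(\xi)=\tfrac12-\min_y\mathrm{LCB}(\xi,y)=\max_y\big[\psi(\hat f(y)-\hat f(\xi))+\omega(\xi,y)\big].$$
Taking $y=\xi$ shows $F\ge0$. Put $b=\hat f(x')-\hat f(x)$ and $\bar\omega=\omega(x,x')$, so that $F(x)=\psi(b)+\bar\omega$.

**Step 1: The value of the game.** Suppose $b>0$. All differences of $\hat f$ lie in $[-S,S]$, where $\dot\psi\ge1/\kappa$. Replacing $\xi=x$ by $\xi=x'$ therefore lowers each $\psi$ term by at least $b/\kappa$. It raises each $\omega$ term by at most $\bar\omega$. Hence
$$F(x)\le F(x')\le F(x)-b/\kappa+\bar\omega,$$
and so $b\le\kappa\bar\omega$. Since $\dot\psi\le\frac14$, we get $F(x)\le(1+\kappa/4)\bar\omega$. This also holds when $b\le0$.

**Step 2: The regret.** The hypothesis at the pair $(x,\arg\max f)$ gives $\psi(\Delta(x))\le F(x)$. At $(x',x)$ it gives
$$\psi(f(x)-f(x'))\le-\psi(b)+\bar\omega\le2\bar\omega,$$
where the last step uses $F(x)\ge0$. The function $\psi$ is increasing, and subadditive on $[0,\infty)$. Thus $\psi(\Delta(x'))\le F(x)+2\bar\omega$. Averaging gives $r\le F(x)+\bar\omega\le(2+\kappa/4)\bar\omega$. ∎

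**Proof of Proposition 2.** Here $B=S\ge1$. For $t\le\kappa^2$, the width between the two actions satisfies
$$\omega_t^2\ge\frac{\lambda B^2+\frac12\kappa^2\log2}{\lambda+t}>\frac14 .$$
So both ordered pairs of distinct actions have LCB below $\frac12$, while self-comparisons have LCB equal to $\frac12$. Both actions are plausible, and the Follower differs from the Leader. Each such round costs more than $1/9$. ∎

## B Proofs for the Lower Bounds

**Proof of Theorem 3.**

**Step 1: Decoy utilities.** For $u\ne o$, define
$$g_u=B\,\frac{\phi(o)-\phi(u)}{\varrho(u,o)}\in\mathcal B .$$
Then $g_u(o)-g_u(u)=B\varrho(u,o)$. For any $u'\ne o$, polarization and the outlier property give
$$g_u(o)-g_u(u')=B\,\frac{\varrho(u,o)^2+\varrho(u',o)^2-\varrho(u,u')^2}{2\varrho(u,o)}>\frac{B\varrho_0}2.\tag{6}$$

We prove the first claim by induction on $t$. If $o$ has not lost, then by induction $H_t$ consists of fewer than $n$ comparisons, all involving $o$ and won by $o$.

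**Step 2: Family (F).** Regard the pairs in $H_t$ as a fixed list, and draw their outcomes under $g_u$. By (6), the result equals $H_t$ with probability at least $1-(n-1)e^{-B\varrho_0/2}>\frac12$. This event therefore intersects each event in the definition of validity. The LCB is a deterministic function of the history, so on $H_t$ we have
$$\mathrm{LCB}_t(x,x')\le s(g_u(x)-g_u(x'))\qquad\text{for all }x,x'\text{ and all }u\ne o.$$
As $o$ maximizes $g_u$, it follows that $o\in\mathcal M_t$. Moreover, for all $u,u'\ne o$, clipping gives
$$\mathrm{LCB}_t(u,o)\le s(-B\varrho(u,o))<s(-B\varrho(u,u'))\le\mathrm{LCB}_t(u,u').$$
Either the first action is $o$, or its unique best response is $o$.

**Step 3: Family (G).** If $H_t$ is empty, the first action is $o$. Otherwise, at every point the negative gradient of the negative log-likelihood is a positive combination of decoys. By (6), such a combination is nonzero and is uniquely maximized at $o$. The first-order optimality conditions make both the penalized and the constrained estimator a positive multiple of this negative gradient. So the first action is $o$.

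**Step 4: The regret.** Fix the algorithm's internal randomness, including the outcomes of self-comparisons. Simulate $n$ rounds in which $o$ beats every other action. By the first claim, this produces pairs $\{o,u_t\}$ that do not depend on $f$.

The real run departs from the simulation only if $o$ loses one of these comparisons. This has probability at most $\sum_{t:u_t\ne o}s(f(u_t)-f(o))$. Its average over $f$ and the internal randomness is at most $\frac12$. Hence for some $f$, with probability at least $\frac12$, all $n$ pairs contain $o$. Each of them costs more than $1/9$. ∎

**Proof of Theorem 4.** We may assume $n\ge1$.

**Step 1: The domain.** Let $q=\lceil S\rceil$, $w=q^2$ and $p=\frac{S-1}{2S}<\frac12$. Take orthonormal vectors $e_0$ and $e_{ij}$ for $i\in[w]$, $j\in[q]$. The actions are $o$ and the words $u\in[q]^w$, embedded as
$$\phi(o)=\sqrt{1-p}\;e_0,\qquad\phi(u)=\sqrt{p/w}\,\sum_{i=1}^we_{i,u_i}.$$
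Let $m(u,v)$ be the fraction of positions in which two words agree. Then $k(u,v)=p\,m(u,v)$, so
$$\varrho(u,v)\le\sqrt{2p}<1=\varrho(u,o).$$
Thus $o$ is an outlier and $D=\varrho_0=1$. Also $n\le e^{S/2}/15$, as Theorem 3 requires. Centering the features changes no comparison, so the zero-mean assumption of Pásztor et al. can be met as well.

**Step 2: The utilities.** For a word $v$, let
$$f_v=\frac{S/2-1}{1-p}\,\phi(o)+\frac{S/2}{p}\,\phi(v).$$
Then $f_v(o)=S/2-1$ and $f_v(u)=\frac S2m(u,v)$. So $v$ is optimal and $\Delta(o)=1$. For $S\ge2$,
$$\|f_v\|_k^2=\frac{(S/2-1)^2}{1-p}+\frac{(S/2)^2}{p}=\frac S2\Big(2S-4+\frac9{S+1}+\frac1{S-1}\Big)\le S^2 .$$

**Step 3: Upsets are rare.** Draw $v$ uniformly and fix a word $u$. The positions agree independently with probability $1/q$. We use $s(a)\le e^a$, and $e^a-1\le2a$ on $[0,1]$, to get
$$\mathbb E\,s(f_v(u)-f_v(o))\le e^{1-S/2}\Big(1+\frac{e^{S/(2w)}-1}{q}\Big)^w\le e^{1-S/2+S/q}\le\frac{2e^2}{\sqrt\kappa}\le\frac1{2n}.$$
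Theorem 3 now applies. ∎

**Proof of Corollary 5.** Take $o$ at distance more than $\sqrt d$ from the cube, and far enough that $k(o,u)\le1/B$ on the cube. Since $\varrho^2=2-2k$, the point $o$ is an outlier and $\varrho_0\ge1$.

Write $\bar\varrho(r)=\sqrt{2-2\varphi(r)}$. The triangle inequality along a line gives $\bar\varrho(jr)\le j\bar\varrho(r)$ for integers $j\ge1$. Taking $j=\lceil\sqrt d/r\rceil$ shows that $\bar\varrho(r)\ge c_1r$ for $0<r\le\sqrt d$, where $c_1=\bar\varrho(\sqrt d)/(2\sqrt d)$.

For $v$ uniform on the cube, let $f_v=\frac B2\phi(v)+(\frac B2-2)\phi(o)\in\mathcal B$. Then $f_v(v)\ge\frac B2$ and $f_v(o)\in[\frac B2-2,\frac B2-\frac32]$, so $\Delta(o)\ge1$. For $u$ in the cube,
$$f_v(u)-f_v(o)\le\tfrac52-\tfrac B4\varrho(u,v)^2\le\tfrac52-\tfrac B4c_1^2\|u-v\|^2.$$
A Gaussian integral gives $\mathbb E\,s(f_v(u)-f_v(o))\le c_2B^{-d/2}$, with $c_2$ depending only on $\varphi$ and $d$. Choose $c\le1/(2c_2)$ so small that $cB^{d/2}\le\frac12e^{B/2}$ for all $B\ge4$, and apply Theorem 3. ∎

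## C Proofs for the Upper Bounds

### C.1 Confidence Sets

**Proof of Proposition 6.**

**Step 1: A mixture supermartingale.** For any function $\theta$ on $\mathcal X$, let
$$M_t(\theta)=\exp\Big(\sum_{\tau<t}h^2(f(z_\tau),\theta(z_\tau))-\tfrac12\big[L_t(\theta)-L_t(f)\big]\Big).$$
In each round, the square root of the likelihood ratio has conditional mean $1-h^2\le e^{-h^2}$. So $M_t(\theta)$ is a nonnegative supermartingale starting at $1$.

Average it over a centered Gaussian process with covariance $k/\lambda$, which has a jointly measurable version because $k$ is continuous. By Ville's inequality, with probability at least $1-\delta$ the average never exceeds $1/\delta$. We work on this event.

**Step 2: Change of measure.** Fix $t$ and $g\in\mathcal B$, and work in the finite-dimensional span of $g,z_1,\dots,z_{t-1}$. The average above equals $\mathbb E_{\theta\sim P}M_t(\theta)$ for $P=N(0,\lambda^{-1}I)$. Let $V=\lambda I+\sum_{\tau<t}z_\tau z_\tau^\top$, $Q=N(g,V^{-1})$ and $\zeta=\sum_{\tau<t}\|z_\tau\|_{V^{-1}}^2$. Since $\zeta=\operatorname{tr}(I-\lambda V^{-1})$,
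$$\mathrm{KL}(Q\|P)=\tfrac12\big[\lambda\|g\|_k^2+\log\det(V/\lambda)-\zeta\big].$$
The inequality $\mathbb E_Q\log M_t\le\mathrm{KL}(Q\|P)+\log\mathbb E_PM_t$ now gives $\mathbb E_Q\log M_t\le\frac12(\beta_t-\zeta)$.

The logistic loss has second derivative at most $\frac14$, so $\mathbb E_QL_t\le L_t(g)+\zeta/8$. The triangle inequality for $h$ and Lemma 11 give
$$\mathbb E_Q\sum_{\tau<t}h^2(f(z_\tau),\theta(z_\tau))\ge\tfrac12\sum_{\tau<t}h^2(f(z_\tau),g(z_\tau))-\zeta/32 .$$
Combining these bounds, and using $\frac1{16}+\frac1{32}\le\frac12$, we obtain for all $g\in\mathcal B$
$$\sum_{\tau<t}h^2(f(z_\tau),g(z_\tau))\le L_t(g)-L_t(f)+\beta_t .$$
Taking $g$ to minimize $L_t$ shows $f\in\mathcal C_t$. Every $g\in\mathcal C_t$ has $L_t(g)\le L_t(f)+\beta_t$, which gives (5). ∎

### C.2 The Regret Bound

Let $\varepsilon_t=\max_{g\in\mathcal C_t}|g(z_t)-f(z_t)|$.

**Lemma 10.** *For the bound (4), the restricted and unrestricted games have the same solutions and the same best responses. Suppose $f\in\mathcal C_t$, $x_t\in\mathcal M_t$, and $x_t'$ is a best response. Then some $g\in\mathcal C_t$ has $g(z_t)=0$, and*
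$$|f(z_t)|\le\varepsilon_t,\qquad\max\{\Delta(x_t),\Delta(x_t')\}\le2\varepsilon_t,\qquad r_t\le\varepsilon_t/2 .$$

**Proof.** Let $U(x)=\max_{g\in\mathcal C_t}\max_y[g(y)-g(x)]$. The unrestricted Leader minimizes $U$. An unrestricted best response maximizes some $g\in\mathcal C_t$, and so lies in $\mathcal M_t$. If $x\notin\mathcal M_t$, then some $x'$ has $\min_{g\in\mathcal C_t}[g(x')-g(x)]>0$, whence $U(x')<U(x)$. So the unrestricted Leader lies in $\mathcal M_t$ too. This proves the first claim.

By convexity, $I=\{g(z_t):g\in\mathcal C_t\}$ is an interval. It contains $f(z_t)$ and has length at most $2\varepsilon_t$. Since $x'_t$ is a best response, $\min I=-U(x_t)\le0$. Since $x_t\in\mathcal M_t$, $\max I\ge0$. Hence $0\in I$ and $|f(z_t)|\le\varepsilon_t$. Finally,
$$\Delta(x_t)\le U(x_t)=0-\min I,\qquad\Delta(x_t')=\Delta(x_t)+f(z_t)\le f(z_t)-\min I .$$
Both right-hand sides are at most the length of $I$. The bound on $r_t$ follows from $\dot\psi\le\frac14$. ∎

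**Proof of Theorem 7.** Work on the event of Proposition 6 and fix $T$. Write $\beta=\beta_T\ge1$ and $\gamma=\gamma_T$. Set
$$A=\min\{\max f-\min f,\ S/2+2\},\qquad K=1/\dot s(A)\le30\min\{\kappa_f,\sqrt\kappa\}.$$
Call a round $t\le T$ *shallow* if $|f(z_t)|\le A$, and *deep* otherwise.

**Step 1: Few shallow rounds are unsettled.** Let $c=1/(176S^2K)$ and
$$W_t=\lambda I+c\sum_{\tau<t\text{ shallow}}z_\tau z_\tau^\top .$$
Every $g\in\mathcal B$ has $|g(z_\tau)-f(z_\tau)|\le2S$. So on shallow rounds Lemma 11 gives $h^2(f(z_\tau),g(z_\tau))\ge c\,(g(z_\tau)-f(z_\tau))^2$. By (5), every $g\in\mathcal C_t$ with $t\le T$ satisfies
$$\|g-f\|_{W_t}^2\le4\lambda B^2+2\beta\le6\beta.\tag{7}$$
Call a shallow round $\tau$ *settled* if $6\beta\|z_\tau\|^2_{W_\tau^{-1}}\le1$. Every other shallow round contributes at least $c/(6\beta)$ to the sum in Lemma 12. Hence there are at most $24\beta\gamma/c=O(S^2K\beta\gamma)$ of them.

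**Step 2: Settled rounds.** Let $\tau$ be settled and $\tau\le t\le T$. Since $W_t\succeq W_\tau$, inequality (7) gives $|g(z_\tau)-f(z_\tau)|\le1$ for all $g\in\mathcal C_t$. In particular $\varepsilon_\tau\le1$, so $|f(z_\tau)|\le1$ by Lemma 10. As $\dot s(1)>\frac16$, Lemma 11 gives
$$h^2(f(z_\tau),g(z_\tau))\ge c'(g(z_\tau)-f(z_\tau))^2,\qquad c'=1/264 .$$
Thus (7) also holds for $W'_t=\lambda I+c'\sum_{\tau<t\text{ settled}}z_\tau z_\tau^\top$. By Lemma 12,
$$\sum_{t\text{ settled}}\varepsilon_t^2\le\frac{6\beta}{c'}\sum_{t\text{ settled}}\min\big\{1,c'\|z_t\|^2_{(W'_t)^{-1}}\big\}\le6336\,\beta\gamma .$$
Lemma 10 and Cauchy–Schwarz bound the regret of the settled rounds by $40\sqrt{T\beta\gamma}$.

**Step 3: Few rounds are deep.** Deep rounds exist only if $A=S/2+2$. For each deep round $t$, choose the sign of $\tilde z_t=\pm z_t$ so that $f(\tilde z_t)<-A$. By Lemma 10, choose $g_t\in\mathcal C_t$ with $g_t(\tilde z_t)=0$.

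Join two deep rounds $\tau<t$ by an edge if $g_t(\tilde z_\tau)>-A+1$. For such an edge, Lemma 11 gives
$$h^2(f(z_\tau),g_t(z_\tau))\ge h^2(-A,-A+1)\ge\frac1{44K}.$$
By (5), each deep round has at most $88K\beta$ earlier neighbors. Coloring greedily in time order therefore uses at most $88K\beta+1$ colors.

Within one color, $g_t(\tilde z_\tau)\le-S/2-1$ whenever $\tau<t$. Apply Lemma 13 to the vectors $g_t/B$ and $\tilde z_t/D$, with $\eta=1/S$. Each color then has at most $1+4S^2$ rounds, so there are $O(S^2K\beta)$ deep rounds.

Each unsettled or deep round costs at most $\frac12$. Adding the three contributions proves the bound. The diameter entered only through $\|z_t\|_k\le D$. ∎

**Proof of Corollary 8.** Theorem 7 with $\delta=\frac14$ gives the additive guarantee with $\alpha=\frac12$, since $S\le2B$. Combining it with $R(T)\le T$ gives the multiplicative guarantee with $\alpha=\frac14$.

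Conversely, take the problem of Theorem 4 with $T=\lfloor\sqrt\kappa/30\rfloor$. Then $P$ is polylogarithmic in $\kappa$, while $R(T)\ge T/9$ with probability at least $\frac12$. Letting $S\to\infty$ rules out smaller exponents. ∎

### C.3 The Algorithm That Avoids the Trap

**Proof of Proposition 9.**

**Step 1: Learn the words.** Let $\mathbf 1$ be the all-ones word. Let $\theta_{ij}$ be the change in utility when its $i$th letter is replaced by $j$. The two words are at distance at most $\sqrt{2p/w}\le1/S$, so $|\theta_{ij}|\le1$.

We have $\dot s>\frac16$ on $[-1,1]$. By Hoeffding's inequality, $O(w^2\log(S/\delta))$ comparisons of each such pair estimate all $\theta_{ij}$ within $1/w$, except with probability $\delta/4$. This takes $O(S^7\log(S/\delta))$ rounds.

Since $f(u)-f(\mathbf 1)=\sum_i\theta_{i,u_i}$, we know this difference within $1$ for every word. Keep the words whose estimate is within $2$ of the largest estimate. The best word is kept, and all kept words are within $4$ of it.

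**Step 2: Place the outlier.** Fix a kept word $u$. With $O(\log(1/\delta))$ comparisons, estimate the gap $f(o)-f(u)$, clipped to $[-7,7]$, within $1$. This fails with probability at most $\delta/4$.

- If the estimate exceeds $5$, then $o$ is optimal, and we keep only $o$.
- If it is below $-1$, then $o$ is worse than $u$, and we discard $o$.
- Otherwise the gap lies in $[-2,6]$, and we keep $o$ along with the words.

In every case, the kept set contains an optimal action and has utility range at most $10$.

**Step 3: Play the game.** Apply Theorem 7 on the kept set with a fresh history, $\lambda=1$, diameter bound $1$ and failure probability $\delta/2$. There $\kappa_f=O(1)$, and both $\beta_T$ and $\gamma_T$ are $O(S^3\ell)$. Adding the rounds of Steps 1 and 2 gives the claim. ∎

## D Helper Lemmas for Appendix C

**Lemma 11 (Hellinger Distance).** *The function $h$ is a metric with $h(-a,-b)=h(a,b)$, and it grows when the interval between its arguments is enlarged. Moreover,*
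$$\tfrac1{44}\,\dot s(a)\min\{1,(a-b)^2\}\le h^2(a,b)\le\tfrac1{32}(a-b)^2 .$$

**Proof.** The curve $a\mapsto(\sqrt{s(a)},\sqrt{s(-a)})$ moves monotonically along a quarter of the unit circle, with speed $\frac12\sqrt{\dot s(a)}\le\frac14$. The quantity $\sqrt2\,h$ is the chord length. This gives everything except the lower bound.

On a quarter circle, each chord is at least $1/\sqrt2$ times its arc, so $h$ is at least half the arc. Since $|(\log\dot s)'|\le1$, the arc is at least $\frac12\sqrt{\dot s(a)/e}\,\min\{1,|a-b|\}$. Finally, $16e<44$. ∎

The next lemma is standard (Abbasi-Yadkori et al., 2011).

**Lemma 12 (Elliptical Potential).** *Let $J\subseteq[T]$, $c\in(0,1]$ and $W_t=\lambda I+c\sum_{\tau\in J,\tau<t}z_\tau z_\tau^\top$. Then $\sum_{t\in J}\min\{1,c\|z_t\|^2_{W_t^{-1}}\}\le4\gamma_T$.*

**Proof.** Use $\min\{1,a\}\le2\log(1+a)$. The logarithms sum to $\log\det(I+c\lambda^{-1}K_J)\le2\gamma_T$, where $K_J$ is the Gram matrix of $(z_t)_{t\in J}$. ∎

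The last lemma is the source of the exponent $1/2$. Its proof uses the minimum-norm-point step of Gilbert (1966).

**Lemma 13 (Margins Above One Half).** *Let $\eta\in(0,1]$. Let $\theta_1,\dots,\theta_N$ and $\xi_1,\dots,\xi_N$ lie in the unit ball of a Hilbert space. Suppose $\langle\theta_i,\xi_i\rangle\ge0$ for all $i$, and $\langle\theta_i,\xi_j\rangle\le-\frac12-\eta$ for all $j<i$. Then $N\le1+4/\eta^2$.*

**Proof.** Let $\mu_i$ be the point of smallest norm in the convex hull of $\xi_1,\dots,\xi_i$. Fix $i\ge2$ and put $\mu=\mu_{i-1}$. Then $\langle\theta_i,\frac12\xi_i-\mu\rangle\ge\frac12+\eta$, so
$$\tfrac14+\eta\le\big\|\tfrac12\xi_i-\mu\big\|^2\le\tfrac14-\langle\mu,\xi_i-\mu\rangle .$$
Thus $\langle\mu,\xi_i-\mu\rangle\le-\eta$. Since $\|\xi_i-\mu\|\le2$,
$$\|\mu_i\|^2\le\big\|\mu+\tfrac\eta4(\xi_i-\mu)\big\|^2\le\|\mu_{i-1}\|^2-\tfrac{\eta^2}4 .$$
As $\|\mu_1\|^2\le1$, this decrease can occur at most $4/\eta^2$ times. ∎
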